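# Invariant Matching under Arbitrary Interventions on the Response: How Many Prediction Modules Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant matching property of Du and Xiang expresses the best linear predictor of an intervened response through a *prediction module*, a regression of one predictor on others that can be refitted without labels. We ask what remains of matching when the assignment of the response may be replaced by anything and the target is the Bayes predictor. For a response with $d$ children and smooth noise, we show that an inclusion–exclusion sum of modules approximates the Bayes predictor uniformly over all such interventions, with weights that do not depend on the noise distributions. We then determine the limits of matching when the children are replicated measurements. With $M$ modules, the optimal worst-case excess risk is of order $d^{-1-\lfloor\log_2(M+1)\rfloor}$. With all modules it is never zero. It equals $\exp(-\Theta(d^{1/3}))$ for logistic noise and $\exp(-\Theta((d\log d)^{1/3}))$ for Gaussian noise. Without smoothness, even nonlinear functions of all modules can fail to improve on the rate $1/d$ of a plain average.

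## 1. Introduction

How much of a supervised predictor can be rebuilt from unlabeled data once the mechanism behind the response has changed? Methods based on the invariance principle [2], [3] require the assignment of the response $Y$ to stay fixed. Du and Xiang [1] removed this requirement for linear structural causal models (SCMs). Their *invariant matching property* (IMP) is an identity

$$\mathsf E_{l,e}[Y|X_S]=\lambda\,\mathsf E_{l,e}[X_k|X_R]+\eta^\top X,$$

where $\mathsf E_{l,e}$ is linear regression in environment $e$, and $(\lambda,\eta)$ does not depend on $e$. The regression on the right is called a prediction module. It needs no labels, so it can be refitted at test time.

The interventions treated in [1] keep the assignment of $Y$ linear. An actual intervention may threshold $Y$, make it multimodal, or replace its assignment altogether. In [4], Du and Xiang allow a linear combination of many modules and report an experiment in which this is more robust to a nonlinear assignment. This suggests the following question.

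*How closely can one fixed linear combination of $M$ modules $\mathsf E_e[X_k|X_R]$ follow the Bayes predictor $\mathsf E_e[Y|X]$ under every intervention on $Y$?*

Each module omits at least one predictor, whereas the Bayes predictor combines all of them in a nonlinear way that the intervention controls. Nevertheless, each doubling of $M+1$ gains exactly one power of the number $d$ of children of $Y$. With unlimited modules the error reaches a positive, stretched-exponential floor. Table 1 summarizes the answer.

| Modules | 0 | 1–2 | 3–6 | 7–14 | all, logistic noise | all, Gaussian noise |
|---|---|---|---|---|---|---|
| Excess risk | $d^{-1}$ | $d^{-2}$ | $d^{-3}$ | $d^{-4}$ | $\exp(-\Theta(d^{1/3}))$ | $\exp(-\Theta((d\log d)^{1/3}))$ |

*Table 1: Optimal worst-case excess risk of matching in the model of Section 4.*

### A. Further Related Work

Regressing one unbiased measurement on the others gives the posterior mean *given those others*. This observation goes back to Krutchkoff [5] and underlies Noise2Self [6]. The nonlinear IMP for binary responses in [7] likewise yields a predictor that omits the masked variable. According to the survey [8], the resulting gap to the Bayes predictor has no simple form and depends strongly on the signal distribution.

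The closest quantitative results that we know are those of Ignatiadis et al. [9]. Holding out one of $d$ replicates costs $O(d^{-2})$ in regular problems. For a fixed Gaussian prior and Gaussian noise, averaging all $d$ held-out regressions reduces the cost to $\Theta(d^{-4})$. We obtain $O(d^{-4})$ from seven regressions, uniformly over all priors, and any higher power from a constant number.

For known Gaussian noise, Tweedie's formula gives the Bayes predictor from the density of $X$ [10]. With replicates, unknown noise can often be identified by deconvolution [11]. Our lower bounds therefore concern matching and are not statements about identifiability.

The proofs use several classical tools. Alternating sums over deleted observations come from the higher-order jackknife [12]. We also use median-of-means estimation [13], Hoeffding's decomposition [14], and the Frankl–Pach bound for null designs [15].

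### B. Contribution and Structure

After formulating the model (Section 2), we make three contributions. (I) We construct an inclusion–exclusion matching and bound its error in mixed causal–anticausal models, uniformly over interventions on $Y$ (Section 3). (II) We show that its rate is optimal for every fixed number of modules (Section 4-A). (III) We find the sharp rates for unlimited modules and show that smoothness of the noise cannot be dropped (Sections 4-B and 4-C). The proofs are in the appendices.

## 2. Background and Problem Formulation

In each environment $e$, let $(X,Y)$ follow an acyclic SCM with independent noise variables and finite second moments. The graph does not depend on $e$. The response has $d$ children, and each child $j\in CH(Y)$ satisfies

$$X_j=\gamma_j^e\,(Y+N_j)+(b_j^e)^\top X,\qquad \mathsf E_e[N_j]=0,\quad \mathsf E_e[N_j^2]\le1. \tag{1}$$

Here $\gamma_j^e\ne0$, and $b_j^e$ is supported on the parents of $X_j$. The variance bound fixes the unit of $Y$. *The assignments of $Y$ and of all remaining predictors are arbitrary and may change arbitrarily with $e$.*

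We write $m_R=\mathsf E_e[Y|X_R]$ and $m=\mathsf E_e[Y|X]$, and we let $-B$ denote the complement of an index set $B$. Under the square loss, the excess risk of a predictor $\hat Y$ is $\mathsf E_e[(\hat Y-m)^2]$.

**Definition 1.** A *prediction module* is a conditional expectation $\mathsf E_e[X_k|X_R]$ with $k\notin R$.

For jointly Gaussian variables, these are the modules of [1].

**Definition 2.** For $L\ge1$, a distribution on $\mathbb R$ is *$L$-smooth* if it has a density $\exp(-\psi)$ such that $\psi'$ is $L$-Lipschitz.

Gaussian, logistic and Student distributions are all $L$-smooth for some $L$.

**Assumption 1.** There is a set $A\subseteq CH(Y)$ of size $r$ such that every $j\in A$ has no children, has coefficients $(\gamma_j,b_j)$ that do not depend on $e$, and has $L$-smooth noise $N_j$.

The noise distributions may be unknown and may vary with $j$ and $e$. We treat $A$ and its coefficients as given. The coefficients are those of the regression of $X_j$ on its parents in any labeled environment where these parents are not collinear.

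**Remark 1.** Suppose that all descendants of $Y$ have invariant linear assignments, as in [1] when only $Y$ is intervened. Replacing each descendant $X_j$ by $X_j-b_j^\top X$ is then a fixed invertible transformation, after which no child of $Y$ has children.

## 3. Inclusion–Exclusion Matching and Theoretical Guarantees

### A. A Motivating Example

Let $X_j=Y+N_j$ for $j=1,\dots,d$, with standard Gaussian noise. If $Y\sim\mathcal N(a^e,1)$, then

$$m=\frac{\mathsf E_e[X_1]+\sum_jX_j}{d+1},$$

which is an exact IMP with one module. If an intervention makes $Y$ two-valued, then $m$ becomes a sigmoid of $\sum_jX_j$ and the identity fails.

The module $\mathsf E_e[X_1|X_{-1}]=m_{-1}$ adapts to any intervention, but it misses the contribution $m-m_{-1}$ of $X_1$. Nearly the same contribution is visible when $X_2$ is masked, namely $m_{-2}-m_{-\{1,2\}}$. This suggests the predictor

$$\mathsf E_e[X_1|X_{-1}]+\mathsf E_e[X_2|X_{-2}]-\mathsf E_e[X_1|X_{-\{1,2\}}].$$

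### B. The General Construction

Under Assumption 1, we have $\mathsf E_e[X_j|X_{-B}]=\gamma_jm_{-B}+b_j^\top X$ whenever $j\in B\subseteq A$.

**Definition 3.** With $j(B)=\min B$, the *inclusion–exclusion matching* on $A$ is

$$\hat Y_A=\sum_{\varnothing\ne B\subseteq A}\frac{(-1)^{|B|+1}}{\gamma_{j(B)}}\Big(\mathsf E_e[X_{j(B)}|X_{-B}]-b_{j(B)}^\top X\Big).$$

This is an invariant linear combination of $X$ and $2^r-1$ modules. Its error is

$$m-\hat Y_A=\sum_{B\subseteq A}(-1)^{|B|}m_{-B}. \tag{2}$$

**Theorem 1.** There is an absolute constant $C$ such that, under Assumption 1 with $1\le r\le d/16$, every environment satisfies

$$\mathsf E_e\big[(\hat Y_A-m)^2\big]\le\frac1d\left(\frac{CLr^3}{d}\right)^r.$$

No property of the assignment of $Y$ enters this bound. The benchmark $m$ uses every predictor, including the intervened children that Theorem 2 of [1] discards.

**Remark 2.** If all children are weak, with noise scaled up by $\sqrt d$, then the worst-case Bayes risk is of constant order. After rescaling, Theorem 1 bounds the excess risk by $(CLr^3/d)^r$.

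**Remark 3.** Suppose that a regression method estimates each $m_{-B}$ from $n$ unlabeled test samples with mean squared error at most $\rho_n$. By the triangle inequality, the plug-in predictor has excess risk at most $2d^{-1}(CLr^3/d)^r+2\cdot4^r\rho_n$. If $d/\log^3n\to\infty$ and enough children satisfy Assumption 1, some $r=o(\log n)$ makes this at most $2/n+n^{o(1)}\rho_n$.

## 4. Characterization of the Optimal Matching Error

For lower bounds we use the simplest instance of (1),

$$X_j=Y+N_j,\qquad j\in[d]:=\{1,\dots,d\}, \tag{3}$$

with no other predictors. The modules are exactly the $m_R$ with $R\subsetneq[d]$, and an intervention is a choice of the distribution of $Y$. Until Section 4-C, the $N_j$ are i.i.d. from a centered $L$-smooth distribution $\nu$ with variance at most one.

**Definition 4.** The *optimal matching error* with $M$ modules is

$$\Delta_\nu(d,M)=\inf_{\mathcal F,\lambda,\eta,\eta_0}\ \sup_{\mathcal P^Y}\ \mathsf E\Big[\Big(m-\sum_{R\in\mathcal F}\lambda_Rm_R-\eta^\top X-\eta_0\Big)^2\Big].$$

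Here $\mathcal F$ ranges over families of at most $M$ proper subsets of $[d]$, and $\mathcal P^Y$ over distributions with finite variance. We write $\Delta_\nu(d)$ when $M$ is unrestricted.

The coefficients may depend on $\nu$ and $d$, and they may be arbitrarily large.

### A. A Fixed Number of Modules

**Theorem 2.** For every such $\nu$ and every fixed $M\ge0$, as $d\to\infty$,

$$\Delta_\nu(d,M)=\Theta\big(d^{-1-\lfloor\log_2(M+1)\rfloor}\big).$$

Thus $\hat Y_A$ uses the smallest number of modules that can attain its rate, and knowing $\nu$ does not improve that rate.

### B. An Unlimited Number of Modules

**Theorem 3.** The following statements hold, with constants depending only on $\nu$.

1. *Exact matching is impossible.* We have $\Delta_\nu(d)>0$ for all $d\ge2$, while $\Delta_\nu(d)\le\exp(-cd^{1/3})$ for large $d$.
2. *The exponent $1/3$ is sharp.* Suppose that $\nu$ is symmetric and that the characteristic function of $\psi'(N_1)$ takes a negative value. Then $\Delta_\nu(d)=\exp(-\Theta(d^{1/3}))$.
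3. *Gaussian noise gains a logarithm.* If $\nu$ is Gaussian, then $\Delta_\nu(d)=\exp(-\Theta((d\log d)^{1/3}))$.

Part 2 covers logistic noise, for which $\psi'(N_1)$ is uniform on a symmetric interval.

To reach excess risk $\epsilon$, one module therefore needs $\Theta(\epsilon^{-1/2})$ children. Unlimited modules need $\Theta(\log^3(1/\epsilon))$ children for logistic noise and $\Theta(\log^3(1/\epsilon)/\log\log(1/\epsilon))$ for Gaussian noise.

**Remark 4.** The lower bounds in Theorem 3 apply to every sum of square-integrable functions that each omit a coordinate, even if these functions are chosen with knowledge of the environment. For model (3), this includes the predictors of [1], [4], [9] and additive models built on the modules.

### C. Noise without Smoothness

**Proposition 1.** For each $d\ge4$, there are independent centered noise variables in (3), with variances at most one and not identically distributed, and two interventions on $Y$ with the following property. Every fixed function of $X$ and the values of all modules has excess risk at least $2^{-12}/d$ under one of the two interventions.

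The average of the $X_j$ already has risk at most $1/d$, so here the modules cannot improve the rate.

## 5. Discussion

Under arbitrary interventions on the response, exact matching fails, but an approximate form holds with superpolynomially small error. Its weights are combinatorial and require no model for the intervention or the noise.

Our results are at the population level and concern many children. We have not optimized constants or studied how to select $A$ from data. Two further questions remain open. The first is the exact rate of $\Delta_\nu(d)$ for smooth noise outside Parts 2 and 3 of Theorem 3. The second is how much non-additive functions of the modules can gain for smooth noise.

## Appendix A. Technical Lemmas

We suppress the environment and write $\|\cdot\|$ for the $L^2$ norm. The positive constants $c,C$ may change from line to line. We put $\sigma(x)=1/(1+e^{-x})$ and use the standard transform

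$$\int e^{-\mathrm i\omega\tau}\sigma'(\tau)\,d\tau=\frac{\pi\omega}{\sinh\pi\omega}. \tag{4}$$

**Lemma 1.** Let $N$ be centered and $L$-smooth with finite variance. Put $s=\psi'(N)$, $I=\mathsf Es^2$ and $\ell(u)=\psi(N)-\psi(N-u)$. For all real $u$ and $t$,

$$|\ell(u)-us|\le Lu^2/2,\qquad \mathsf Ee^{us}\le e^{Lu^2/2},\qquad \mathsf Ee^{t\ell(u)}\le e^{(t^2+|t|)Lu^2/2}.$$

Moreover, $\mathsf E[Ns]=1$, so that $I>0$, and $\mathsf E\ell(u)=-Iu^2/2+O(|u|^3)$ as $u\to0$.

*Proof:* The first bound is Taylor's theorem. Together with $\mathsf Ee^{\ell(u)}=1$ it gives the second, and the first two give the third. These bounds justify expanding the identities $\mathsf E[Ne^{\ell(u)}]=u$ and $\mathsf Ee^{\ell(u)}=1$ at zero, which proves the remaining claims. ∎

Let $\mu_R$ be the posterior distribution of $Y$ given $X_R$, translated by $-Y$. It is a random measure determined by $(Y,X_R)$, and $m_R=Y+\int u\,d\mu_R$. Almost surely its support contains $0$. We may therefore define $m_R^\epsilon$ by the same formula, with $\mu_R$ conditioned on $|u|\le\epsilon$.

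**Lemma 2.** Suppose that $X_R$ determines $Y+N_j$ for at least $d/2$ children $j$. For every integer $2\le p\le d/4$ and every $\epsilon>0$,

$$\mathsf E\int|u|^pd\mu_R\le\Big(\frac{256p}{d}\Big)^{p/2},\qquad \|m_R-m_R^\epsilon\|^2\le4\epsilon^{2-p}\Big(\frac{256p}{d}\Big)^{p/2}.$$

*Proof:* Form $2p$ disjoint blocks of $\lfloor d/(4p)\rfloor$ of these measurements. Each block mean has error variance at most $v=8p/d$. Let $T$ be a median of the block means.

If $|T-Y|>t\sqrt v$, then at least $p$ blocks have errors exceeding $t\sqrt v$. By independence and Chebyshev's inequality, this has probability at most $\binom{2p}{p}t^{-2p}\le(2/t)^{2p}$. Integration gives $\mathsf E|T-Y|^p\le2(2\sqrt v)^p$, and hence $\|T-Y\|_p\le8\sqrt{p/d}$.

Let $Y'$ be a draw from the posterior, independent of $Y$ given $X_R$. Since $(Y',X_R)$ has the same distribution as $(Y,X_R)$, we get $\|Y'-Y\|_p\le16\sqrt{p/d}$. This is the first claim.

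For the second, put $\bar u=m_R^\epsilon-Y\in[-\epsilon,\epsilon]$. Then

$$|m_R-m_R^\epsilon|=\Big|\int_{|u|>\epsilon}(u-\bar u)\,d\mu_R\Big|\le2\int_{|u|>\epsilon}|u|\,d\mu_R.$$

The square of the right side is at most $4\epsilon^{2-p}\int|u|^pd\mu_R$. ∎

## Appendix B. Proof of Theorem 1

Put $\epsilon=(Lr)^{-1/2}$ and $p=2r+2\le d/4$. Since no node of $A$ has children, Lemma 2 applies to $R=-B$ for every $B\subseteq A$. Let $D$ be the sum in (2), and let $D^\epsilon$ be the same sum with $m_{-B}^\epsilon$ in place of $m_{-B}$. Then

$$\|D-D^\epsilon\|^2\le4^{r+1}(Lr)^r\big(512(r+1)/d\big)^{r+1}. \tag{5}$$

Let $\mu$ be $\mu_{-A}$ conditioned on $|u|\le\epsilon$. It is independent of $(N_j)_{j\in A}$. Define $\ell_j$ and $s_j$ from $N_j$ as in Lemma 1. For $w\in[0,1]^A$, let $H_w=\sum_jw_j\ell_j$, let $\mu_w$ be the probability measure proportional to $e^{H_w}\mu$, and put $f(w)=\int u\,d\mu_w$.

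Bayes' rule gives $m^\epsilon_{-B}=Y+f(\mathbf 1_{A\setminus B})$. Consequently,

$$D^\epsilon=\int_{[0,1]^A}\kappa_w\,dw,\qquad \kappa_w:=\Big(\prod_{j\in A}\partial_{w_j}\Big)f(w).$$

The derivative $\kappa_w$ is the joint cumulant of the $r+1$ functions $u$ and $(\ell_j)_{j\in A}$ under $\mu_w$.

On the support of $\mu$ we have $|\ell_j(u)|\le a_j|u|$, where $a_j=|s_j|+\sqrt L$. In the moment–cumulant formula, a partition with $k$ blocks has a coefficient of absolute value $(k-1)!$. These values sum to at most the number of ordered partitions, which is at most $(r+1)^{r+1}$. Hölder's inequality then gives

$$|\kappa_w|\le(r+1)^{r+1}\prod_{j\in A}a_j\int|u|^{r+1}d\mu_w.$$

By Jensen's inequality, $(\int e^{H_w}d\mu)^{-1}\le\int e^{-H_w}d\mu$. Combining this with Cauchy–Schwarz, we obtain

$$\kappa_w^2\le(r+1)^{2r+2}\int|u|^pd\mu\cdot\Big[\prod_{j\in A}a_j^2\cdot\int e^{2H_w}d\mu\cdot\Big(\int e^{-H_w}d\mu\Big)^2\Big].$$

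Lemma 1 gives $\mathsf Ea_j^4\le CL^2$. It also gives $\mathsf Ee^{\pm8H_w(u)}\le e^{36Lr\epsilon^2}=e^{36}$ for $|u|\le\epsilon$. Given $\mu$, Hölder's inequality with exponents $(2,4,4)$ and Jensen's inequality therefore bound the expectation of the bracket by $(CL)^r$.

Conditioning on $|u|\le\epsilon$ can only decrease the $p$th absolute moment. Hence Lemma 2 yields

$$\|D^\epsilon\|^2\le\sup_w\|\kappa_w\|^2\le(r+1)^{2r+2}(CL)^r\big(512(r+1)/d\big)^{r+1}. \tag{6}$$

Since $(r+1)^{3r+3}\le C^rr^{3r}$, the theorem follows from (5) and (6). ∎

## Appendix C. Proof of Theorem 2

Let $r=\lfloor\log_2(M+1)\rfloor$. The upper bound follows from Theorem 1, or from the plain average when $M=0$. For the lower bound, suppose that some matchings have worst-case excess risk $o(d^{-r-1})$ along a sequence of values of $d$.

*Step 1: Normalization.* After adding modules with zero coefficients if necessary, write the error as

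$$\sum_{a=0}^Mc_am_{R_a}-\eta^\top X-\eta_0,$$

where the $R_a$ are distinct, $R_0=[d]$ and $c_0=1$. Divide by $\max_a|c_a|\ge1$, which cannot increase the error. Each $j\in[d]$ has a *pattern* $(\mathbf 1\{j\in R_a\})_a\in\{0,1\}^{M+1}$.

Pass to a subsequence along which $c\to c^*\ne0$, $|R_a|/d\to\alpha_a$, and the set $\mathcal T$ of occurring patterns is constant. Define $v_a\in\{0,1\}^{\mathcal T}$ by $v_a(t)=t_a$. These vectors are distinct because the sets $R_a$ are.

*Step 2: Two-valued interventions.* Put $\delta=d^{-1/2}$. Let $Y=\delta$ with probability $\sigma(\tau)$, and $Y=0$ otherwise. Then

$$m_R=\delta\,\sigma(\tau+\ell_R),\qquad \ell_R=\sum_{j\in R}\ell_j,\qquad \ell_j=\psi(X_j)-\psi(X_j-\delta). \tag{7}$$

Let $\mathsf E_0$ and $\|\cdot\|_0$ refer to the distribution of $X$ given $Y=0$. This event has probability $\sigma(-\tau)$, which does not depend on $d$. Subtracting the errors at $\tau$ and at $0$ removes the affine term. For each fixed $\tau$ we obtain

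$$\Big\|\sum_ac_a\big[\sigma(\tau+\ell_{R_a})-\sigma(\ell_{R_a})\big]\Big\|_0=o(\delta^r). \tag{8}$$

*Step 3: Testing against products.* Let $J\subseteq[d]$ have size $k\le r$, and put $\chi_J=\prod_{j\in J}X_j$. Under $\mathsf E_0$, this function has norm at most one and is orthogonal to every function omitting a coordinate of $J$. In particular, $\mathsf E_0[\chi_J\sigma(\tau+\ell_R)]=0$ unless $J\subseteq R$.

If $J\subseteq R$, the same orthogonality lets us replace $\sigma(\tau+\ell_R)$ in this expectation by

$$\sum_{B\subseteq J}(-1)^{|B|}\sigma(\tau+\ell_{R\setminus B})=\prod_{j\in J}\ell_j\int_{[0,1]^J}\sigma^{(k)}\Big(\tau+\ell_{R\setminus J}+\sum_{j\in J}w_j\ell_j\Big)dw.$$

When $|R|/d\to\alpha$, Lemma 1 and the central limit theorem show that $\ell_{R\setminus J}$ converges in distribution to $G_\alpha\sim\mathcal N(-\alpha I/2,\alpha I)$. Also $\ell_j/\delta\to s_j=\psi'(X_j)$, with $|\ell_j/\delta|\le|s_j|+L$ and $\mathsf E_0[X_js_j]=1$. By dominated convergence,

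$$\delta^{-k}\,\mathsf E_0[\chi_J\sigma(\tau+\ell_R)]\to\mathsf E\,\sigma^{(k)}(\tau+G_\alpha).$$

Now take $\mathcal J\subseteq\mathcal T$ of size $k\le r$, and let $J$ contain one index for each pattern in $\mathcal J$. Testing (8) against $\chi_J$ shows that

$$\sum_ac_a^*\prod_{t\in\mathcal J}v_a(t)\ \mathsf E\,\sigma^{(k)}(\tau+G_{\alpha_a})$$

is constant in $\tau$. Differentiate once and take Fourier transforms. By (4),

$$\sum_ac_a^*\prod_{t\in\mathcal J}v_a(t)\ e^{-\alpha_aI(\omega^2+\mathrm i\omega)/2}=0\qquad\text{for all }\omega\neq0.$$

Exponentials with distinct $\alpha$ decay at different rates, so they are linearly independent. Hence, for every $\alpha$ and every polynomial $P$ of degree at most $r$,

$$\sum_{a:\,\alpha_a=\alpha}c_a^*P(v_a)=0. \tag{9}$$

*Step 4: Counting.* We finish by proving the case of the null-design bound [15] that we need. Choose $\alpha$ such that $V=\{v_a:\alpha_a=\alpha,\ c_a^*\ne0\}$ is nonempty. While more than one point of $V$ remains, choose a coordinate $t$ on which the remaining points differ, and keep the smaller of the two resulting classes.

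Since $|V|\le M+1<2^{r+1}$, a single point remains after at most $r$ steps. The product of the corresponding factors $v(t)$ or $1-v(t)$ has degree at most $r$ and is nonzero at exactly one point of $V$. This contradicts (9). ∎

## Appendix D. Proof of Theorem 3

The upper bound $\exp(-cd^{1/3})$ follows from Theorem 1 with $r=\lfloor(d/(3CL))^{1/3}\rfloor$. It remains to prove the lower bounds and the Gaussian upper bound. By scaling, we may take Gaussian noise to be standard.

### A. Lower Bounds

Let $f$ be the density of $\nu$. For $\delta>0$, put

$$\rho=\int\sqrt{f(x)f(x-\delta)}\,dx,\qquad q(x)=\rho^{-1}\sqrt{f(x)f(x-\delta)}.$$

Smoothness gives $\frac12(\psi(x)+\psi(x-\delta))\le\psi(x-\delta/2)+L\delta^2/8$, so $\rho\ge e^{-L\delta^2/8}$. Let $\varphi$ be the characteristic function of $\ell_1$ in (7) when $X_1\sim q$.

**Lemma 3.** For $d\ge2$ and all $\delta,\omega>0$,

$$\Delta_\nu(d)\ge c\,\delta^2\rho^{4d}\big(1-|\varphi(\omega)|^2\big)^{8d}e^{-8\pi\omega}.$$

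*Proof:* Use the two-valued interventions of (7) with this $\delta$, and let $Q=q^{\otimes d}$. By the inequality of arithmetic and geometric means, the density of $X$ is at least

$$2\sqrt{\sigma(\tau)\sigma(-\tau)}\,\rho^dQ\ge e^{-|\tau|/2}\rho^dQ.$$

Define

$$g=\prod_{j=1}^d\big(e^{-\mathrm i\omega\ell_j}-\overline{\varphi(\omega)}\big),\qquad h(\tau)=\mathsf E_Q\big[g\,\sigma(\tau+\ell_{[d]})\big].$$

Under $Q$, the function $g$ has norm at most one and is orthogonal to every function omitting a coordinate. It is thus orthogonal to all modules and, since $d\ge2$, to all affine functions. Pairing $g$ with the error of a matching and applying Cauchy–Schwarz gives

$$|h(\tau)|\le\delta^{-1}\Delta_\nu(d)^{1/2}\rho^{-d/2}e^{|\tau|/4}. \tag{10}$$

Next, $\sigma(x)^2\le e^{x/2}$ and $\mathsf E_Qe^{\pm\ell_{[d]}/2}=\rho^{-d}$. Since $\mathsf E_Qg=0$, we also have $h(\tau)=-\mathsf E_Q[g\,\sigma(-\tau-\ell_{[d]})]$. Applying Cauchy–Schwarz to both expressions for $h$ gives

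$$|h(\tau)|\le\rho^{-d/2}e^{-|\tau|/4}. \tag{11}$$

Take the geometric mean of (10) and (11) with weights $1/4$ and $3/4$, and integrate. This yields

$$\int|h(\tau)|\,d\tau\le16\,\rho^{-d/2}\big(\Delta_\nu(d)/\delta^2\big)^{1/8}.$$

On the other hand, integration by parts and (4) give

$$\Big|\int e^{-\mathrm i\omega\tau}h(\tau)\,d\tau\Big|=\frac{\pi}{\sinh\pi\omega}\big|\mathsf E_Q[g\,e^{\mathrm i\omega\ell_{[d]}}]\big|=\frac{\pi\,(1-|\varphi(\omega)|^2)^d}{\sinh\pi\omega}.$$

Comparing the last two displays proves the lemma. ∎

*Part 1.* A density differs from its translates, so $\ell_1$ is not constant. Hence $|\varphi(\omega)|<1$ for some $\omega>0$, and $\Delta_\nu(d)>0$.

*Part 2.* The reflection $x\mapsto\delta-x$ preserves $q$ and changes the sign of $\ell_1$, so $\varphi$ is real. By Lemma 1, as $\delta\to0$,

$$\varphi(t/\delta)=\rho^{-1}\,\mathsf E_0\big[e^{\ell_1/2}e^{\mathrm it\ell_1/\delta}\big]\to\mathsf Ee^{\mathrm it\psi'(N_1)}.$$

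The limit is negative at some $t_0>0$. For small $\delta$, the function $\varphi$ therefore has a zero $\omega\in(0,t_0/\delta)$. With $\delta=d^{-1/3}$, Lemma 3 gives $\Delta_\nu(d)\ge\exp(-Cd^{1/3})$.

*Part 3, lower bound.* Here $|\varphi(\omega)|^2=e^{-\omega^2\delta^2}$. Take $\delta=d^{-1/3}(\log d)^{1/6}$ and $\omega=(d\log d)^{1/3}$. Then $|\varphi(\omega)|^2=1/d$ and $d\delta^2=\omega$, so Lemma 3 gives $\Delta_\nu(d)\ge\exp(-C\omega)$.

### B. The Gaussian Upper Bound

We average the inclusion–exclusion matching over many sets $A$. Let $d$ be large and put $r=\lfloor d^{2/5}\rfloor$. Choose $r$ disjoint groups of $r$ indices each, with union $G$. For a function $F(s,n)$, define

$$\mathcal DF=\sum_B(-1/r)^{|B|}\,F\Big(\sum_{j\in G\setminus B}N_j,\ |G\setminus B|\Big),$$

where $B$ runs over the subsets of $G$ that meet each group at most once. The weights sum to zero, their absolute values sum to $2^r$, and the empty set has weight one. Thus $\sum_B(-1/r)^{|B|}m_{-B}$ is the error of an admissible matching. Write $\phi(\xi)=e^{-\xi^2/2}$.

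**Lemma 4.** Let $1\le b\le d$ and $a=8r^{3/2}b$. Let $F$ be a deterministic function, holomorphic near the tube $\{|\operatorname{Im}s|\le b,\ |\operatorname{Im}n|\le4r\}$. Suppose that $|F|\le1$ on the tube, and that $|F|\le K$ on the part of it where $|\operatorname{Re}s|\le2a$ and $|\operatorname{Re}n|\le32r^2$. Then

$$\|\mathcal DF\|\le d^C\Big(K\int e^{-b|\xi|-r\phi(\xi)/3}\,d\xi+e^{-r}\Big).$$

*Proof:* We first localize $F$. Let $w_{a,b}(z)=\sigma((a+z)/b)\,\sigma((a-z)/b)$. For $|\operatorname{Im}z|\le b$,

$$|w_{a,b}(z)|\le\min\{1,e^{(a-|\operatorname{Re}z|)/b}\}.$$

For real $|z|\le a/2$, we have $0\le1-w_{a,b}(z)\le2e^{-a/(2b)}$.

Put $w(s,n)=w_{a,b}(s)\,w_{16r^2,4r}(n)$. In each term of $\mathcal D$ we have $0\le n\le r^2$, and $|s|>a/2$ has probability at most $2e^{-8r}$. Hence

$$\|\mathcal D((1-w)F)\|\le2^r\cdot6e^{-2r}\le6e^{-r}.$$

The integral of $|wF|$ over any translate of $\mathbb R^2$ in the tube is at most $d^C(K+e^{-4r})$. Shifting contours therefore bounds the Fourier transform by

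$$|\widehat{wF}(\xi,\zeta)|\le d^C(K+e^{-4r})\,e^{-b|\xi|-4r|\zeta|}. \tag{12}$$

On a plane wave, $\mathcal D$ factors over the independent groups, so

$$\big\|\mathcal De^{\mathrm i(\xi s+\zeta n)}\big\|^2=\Big(\mathsf E\Big|1-\frac{e^{-\mathrm i\zeta}}r\sum_{j=1}^re^{-\mathrm i\xi N_j}\Big|^2\Big)^r\le\Big(|1-e^{-\mathrm i\zeta}\phi(\xi)|^2+\frac1r\Big)^r.$$

For $|\zeta|\le1/2$ we have $\cos\zeta\ge7/8$, and thus $|1-e^{-\mathrm i\zeta}\phi|^2\le1-3\phi/4$. The norm is then at most $2e^{-r\phi(\xi)/3}$. For $|\zeta|>1/2$ the norm is at most $2^r$, and

$$\int_{|\zeta|>1/2}2^re^{-4r|\zeta|}\,d\zeta\le e^{-r}\le e^{-r\phi(\xi)/3}.$$

Fourier inversion, Minkowski's inequality and (12) complete the proof. ∎

Now set

$$\Lambda=\lceil(d\log d)^{1/3}\rceil,\qquad \epsilon_1=44\sqrt{\Lambda/d},\qquad \epsilon_2=88\sqrt{r/d}.$$

Let $\mu=\mu_{-G}$, which is independent of $(N_j)_{j\in G}$. For $k=1,2$, define

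$$F_k(s,n)=\frac{\int_{|u|\le\epsilon_k}u\,e^{su-nu^2/2}\,d\mu}{\int_{|u|\le\epsilon_k}e^{su-nu^2/2}\,d\mu}.$$

By Bayes' rule, $\sum_B(-1/r)^{|B|}m_{-B}^{\epsilon_2}=\mathcal DF_2$. Lemma 2 with $p=4r$ gives $\|m_{-B}-m_{-B}^{\epsilon_2}\|\le e^{-2r}$. The error of our matching therefore has norm at most

$$\|\mathcal DF_1\|+\|\mathcal D(F_2-F_1)\|+e^{-r}. \tag{13}$$

We apply Lemma 4 conditionally on $\mu$. Suppose that $b\epsilon_k\le1/2$. On the tube, the integrand in the denominator of $F_k$ has phase at most $1/2+2r\epsilon_k^2\le1$ in absolute value. The real part of the denominator is therefore at least half the integral of the modulus of its integrand. It follows that $F_k$ is holomorphic near the tube, with $|F_k|\le2\epsilon_k$ on it.

*The first term of (13).* Take $b=1/(2\epsilon_1)$ and $K=1$, and put $\xi_0=\sqrt{(\log d)/10}$. For $|\xi|\le\xi_0$ we have $r\phi(\xi)\ge cd^{7/20}\ge\Lambda$. For the remaining range we use $b\xi_0\ge c\sqrt{d\log d/\Lambda}\ge c\Lambda$. Hence

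$$\|\mathcal DF_1\|\le d^Ce^{-c\Lambda}.$$

*The second term of (13).* Take $b=1$. On the bounded part of the tube and for $|u|\le\epsilon_2$,

$$|\operatorname{Re}(su-nu^2/2)|\le\theta:=16r^{3/2}\epsilon_2+16r^2\epsilon_2^2=O(d^{3/10})=o(\Lambda).$$

On that part we therefore have

$$|F_2-F_1|=\left|\frac{\int_{\epsilon_1<|u|\le\epsilon_2}(u-F_1)\,e^{su-nu^2/2}\,d\mu}{\int_{|u|\le\epsilon_2}e^{su-nu^2/2}\,d\mu}\right|\le6\epsilon_2e^{2\theta}\,\mu\big(|u|>\epsilon_1\ \big|\ |u|\le\epsilon_2\big).$$

So we may take $K=e^{2\theta}\mu(|u|>\epsilon_1)$. Markov's inequality and Lemma 2 with $p=\Lambda$ give $\mathsf EK^2\le e^{4\theta-\Lambda}$. Hence

$$\|\mathcal D(F_2-F_1)\|\le d^C\big(e^{2\theta-\Lambda/2}+e^{-r}\big).$$

None of these bounds depends on the distribution of $Y$. Thus (13) gives $\Delta_\nu(d)\le e^{-c\Lambda}$, which completes the proof of Theorem 3. ∎

## Appendix E. Proof of Proposition 1

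The construction hides one bit by parity secret sharing. Put $\delta=d^{-1/2}$ and $K=2d^2$. Choose $\theta_1,\dots,\theta_d$ such that $\delta,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. Take the following variables to be mutually independent:

- $S_1,\dots,S_d$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$;
- $P_j$ and $P_j'$ are Poisson with mean $d/4$;
- $U_{ij}$ is uniform on $\{-K,\dots,K\}$.

In environment $e\in\{0,1\}$, let $S_0\in\{0,1\}$ be the parity of $e+\sum_{i=1}^d|S_i|$, and set

$$Y=\delta S_0+\sum_{i=1}^d\theta_iS_i,\qquad N_j=\delta(P_j-P_j')+\sum_{i\ne j}\theta_iU_{ij}.$$

For small $\theta_i$, the noise variances are at most one. By rational independence, observing $X_j$ is equivalent to observing $V_j=S_0+P_j-P_j'$, the share $S_j$, and the sums $S_i+U_{ij}$ for $i\ne j$.

Let $\Omega$ be the set of observations in which all these sums have absolute value at most $K-1$. On $\Omega$, their likelihood does not depend on $(S_1,\dots,S_d)$. Moreover, $\Omega$ has probability at least $1-2d^2/(2K+1)\ge1/2$.

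Let $R\subsetneq[d]$. Then $S_0$ is a fair bit independent of $S_R$, and the signs of the unobserved shares remain symmetric given $(S_0,S_R)$. On $\Omega$ we therefore have

$$m_R=\delta\,\mathsf E[S_0|V_R]+\sum_{i\in R}\theta_iS_i,$$

which is the same function of $X$ in both environments. Any fixed function of $X$ and the modules thus makes the same prediction at $x\in\Omega$ in both environments. The two Bayes predictors differ there by $\delta$, since the full observation reveals every share.

It remains to bound the overlap of the two distributions of $X$. If $P$ is Poisson with mean $\lambda$, the Hellinger affinity between $P$ and $P+1$ is $\mathsf E\sqrt{P/\lambda}\ge1-1/(2\lambda)$, by the inequality $\sqrt x\ge(3x-x^2)/2$. Subtracting an independent variable cannot decrease the affinity. The distributions of $V$ given $S_0=0$ and $S_0=1$ thus have affinity at least $(1-2/d)^d\ge1/16$.

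The overlap of two distributions is at least half their squared affinity, so

$$\sum_{x\in\Omega}\min\{\mathcal P_0(x),\mathcal P_1(x)\}\ge\tfrac12\cdot\tfrac12\cdot16^{-2}=2^{-10}.$$

At each $x\in\Omega$, the two squared errors sum to at least $\delta^2/2$. The two excess risks therefore sum to at least $2^{-11}/d$, and one of them is at least $2^{-12}/d$. ∎
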